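\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\mean}{mean}

\begin{document}

\title{The Schulze Rule as a Linear Ordering Problem,\\ and a Joint Characterization with the Borda Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the ranking produced by the successive dicut procedure of Fujishige, Goto and Nakada (2026) optimizes. Cut a ranking at each position, and record the strongest pairwise support for an alternative below the cut against one above it. We show that the procedure produces exactly the rankings that minimize the sum of these objections. The Schulze relation is the intersection of the optimal rankings, and the Schulze winners are their first elements. Replacing the strongest objection by the average objection gives the Borda rule. We then consider every way of measuring a cut that depends only on the distribution of its margins, is monotone, commutes with changes of origin and unit, and does not increase under averaging. In this class, the maximum and the mean are the only measures for which some ranking always minimizes the largest, the second largest, and all further cut values simultaneously. For every other measure in the class, finding a ranking that minimizes the sum is NP-hard.
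\end{abstract}

\section{Introduction}

A classical way to justify a social ranking is to show that it is the best one under a stated criterion. The rule of Kemeny (1959) is defined in this way: it minimizes the number of pairwise disagreements with the voters. Young (1988) traced this criterion back to Condorcet. The rule of Schulze (2011) is defined differently. It compares two alternatives at a time through their strongest paths, and it assigns no score to a ranking as a whole.

Fujishige, Goto and Nakada (2026) obtain the Schulze winners by deleting weak arcs until a directed cut (dicut) appears. They point out that a recursive use of their procedure, \emph{SuccessiveDicut}, ranks all alternatives. They also contrast the Schulze and Kemeny rules, regarding one as a bottleneck path problem and the other as a global optimization over rankings. This suggests a question. Does the ranking obtained from successive dicuts also solve an optimization problem over all rankings?

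We show that it does. A ranking of $m$ alternatives proposes $m-1$ shortlists, namely its first $k$ alternatives for $1\le k<m$. The support for an excluded alternative against an included one is an \emph{objection} to the shortlist. The recursive procedure produces exactly the rankings that minimize the sum, over the shortlists, of the strongest objection (Theorem~\ref{thm:opt}). These rankings are even \emph{uniformly optimal}: for every level, they have the fewest shortlists whose strongest objection reaches that level. The Schulze relation and the Schulze winner set can be read off from them (Theorem~\ref{thm:schulze}).

If a shortlist is judged by its average objection, the optimal rankings are the Borda rankings, and they too are uniformly optimal. The two rules are therefore the ends of one family. Between them lie, for example, the weighted averages of the mean and the maximum, and the mean of the strongest tenth of the objections. Our main result (Theorem~\ref{thm:dichotomy}) is a dichotomy for all measures that satisfy four axioms, which we call \emph{objection indices}. For every index other than the mean and the maximum, some profile has no uniformly optimal ranking, and finding an optimal ranking is NP-hard. This gives a joint characterization of the Borda and Schulze rules within the family. Condorcet consistency then singles out the Schulze rule.

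Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:problem} introduces the ordering problem and solves it. Section~\ref{sec:indices} presents the dichotomy, and Section~\ref{sec:discussion} discusses its scope. The appendices contain the remaining proofs.

\subsection*{Related literature}

The closest results on the Schulze rule are two theorems of Schulze (2011, 2018). His MinMax theorem places the winners in the union of the sets whose strongest objection is smallest. His prudence theorem relates the rule to the prudent orders of Arrow and Raynaud (1986), which minimize the strongest violated comparison. These results concern the smallest and the largest of our $m-1$ numbers. Theorem~\ref{thm:opt} treats all of them at once, and the resulting objective determines the rule. We have not found this objective in the literature.

The nested strongly connected components of a weighted digraph were studied by Tarjan (1983). Ando, Sugimoto and Sukegawa (2026) use essentially the recursion of Section~\ref{sec:problem}, under the name \emph{level graph method}, as a heuristic for the usual linear ordering problem. Thus the procedure is not ours. What we add is the problem that it solves exactly. For a single shortlist of a given size, minimizing the strongest objection is a committee rule of Coelho (2004); see also Aziz et al.\ (2017).

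The Borda end of the family is known. Barbero, Paul and Pilipczuk (2017, Lemma~1), extending an argument of Fradkin, show that sorting a fractional tournament by degree minimizes all prefix cuts at once. Zwicker (2018) locates the boundary of NP-hardness in a different family, which contains the Borda and Kemeny rules. Our axioms are adapted from those of coherent risk measures (Artzner et al., 1999). Our characterization is similar in spirit to the joint characterization of utilitarianism and leximin by Deschamps and Gevers (1978), although the setting and the conditions differ.

\section{The Schulze rule}\label{sec:setup}

There are $n\ge1$ voters and a set $X$ of $m\ge2$ alternatives. A \emph{ranking} is a linear order on $X$, written as a list from best to worst. A \emph{profile} assigns a ranking to each voter. For distinct $x,y\in X$, let $\gamma(x,y)$ be the number of voters who prefer $x$ to $y$. The \emph{margin} is
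\[
\mu(x,y)=\gamma(x,y)-\gamma(y,x)=2\gamma(x,y)-n.
\]

The strength of a directed path is the least value of $\gamma$ on its arcs. Let $\tau(x,y)$ be the greatest strength of a path from $x$ to $y$. We say that $x$ \emph{beats} $y$ if $\tau(x,y)>\tau(y,x)$, and we call this the \emph{Schulze relation}. A \emph{Schulze winner} is an alternative that no other alternative beats. A \emph{Condorcet winner} is an alternative $x$ with $\mu(x,y)>0$ for all $y\ne x$.

For $t=0,1,\dots,n+1$, let $G_t$ be the digraph on $X$ whose arcs are the pairs $(x,y)$ with $\gamma(x,y)\ge t$. Then $G_0$ is complete, $G_{n+1}$ has no arcs, and
\begin{equation}\label{eq:reach}
\tau(x,y)\ge t \iff y\text{ is reachable from }x\text{ in }G_t .
\end{equation}
A \emph{component} of a digraph always means a strongly connected component. Let $c_t$ be the number of components of $G_t$.

\section{A linear ordering problem: minimizing objections}\label{sec:problem}

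The \emph{prefixes} of a ranking $P=(x_1,\dots,x_m)$ are the sets $S_k=\{x_1,\dots,x_k\}$ for $1\le k\le m-1$. For a nonempty proper subset $S$ of $X$, its \emph{strongest objection} is
\[
\beta(S)=\max\{\gamma(y,x)\mid x\in S,\ y\notin S\}.
\]
We consider the problem
\begin{equation}\label{eq:problem}
\min_{P}\ \sum_{k=1}^{m-1}\beta(S_k).
\end{equation}

We also use a stronger notion of optimality. Given a real function $f$ on the nonempty proper subsets of $X$, a ranking is \emph{uniformly optimal} if, for every real $t$, it minimizes the number of prefixes with $f(S_k)\ge t$. Equivalently, for every $j$ it minimizes the $j$th largest of the numbers $f(S_1),\dots,f(S_{m-1})$. Such a ranking minimizes $\sum_k\phi(f(S_k))$ for every nondecreasing $\phi$. In general it need not exist.

The following procedure is the recursive form of SuccessiveDicut (Fujishige, Goto and Nakada, 2026, Section~5.1). It keeps all components, where SuccessiveDicut keeps only the maximal ones.

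\medskip
\noindent\rule{\linewidth}{0.4pt}\\
\textsf{Procedure} \textbf{DicutRanking}\\[-1.2ex]
\rule{\linewidth}{0.4pt}\\
\textbf{Input}: The function $\gamma$.\qquad \textbf{Output}: A ranking of $X$.\\
\textbf{Step 1}: Start with the list consisting of the single block $X$.\\
\textbf{Step 2}: For $t=1,\dots,n+1$ and for each current block $U$:\\
\hspace*{1em}\textbf{Step 2a}: Find the components of the subgraph of $G_t$ induced by $U$.\\
\hspace*{1em}\textbf{Step 2b}: Replace $U$ by these components, listed in any order in which\\
\hspace*{3em}no arc of $G_t$ goes from a later one to an earlier one.\\
\textbf{Step 3}: Return the resulting list of singletons.\\[-1.2ex]
\rule{\linewidth}{0.4pt}
\medskip

The procedure runs in polynomial time. Step 2b may involve a choice even when all margins are distinct. Indeed, any partial order with a greatest and a least element can then occur as the Schulze relation (Arora, Eppstein and Huynh, 2024, Theorem~4). An \emph{output} is a ranking obtained from any sequence of choices.

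\begin{example}
Take the example of Fujishige, Goto and Nakada (2026), whose positive margins are as follows.
\[
\small\setlength{\arraycolsep}{4pt}
\begin{array}{c|ccccccccccccccc}
xy&ae&ce&be&ed&ad&dc&ca&ab&bc&db&ef&bf&cf&df&af\\\hline
\mu(x,y)&30&28&26&24&22&20&18&16&14&12&10&8&6&4&2
\end{array}
\]
The unique output is $(b,a,c,e,d,f)$. Its strongest objections, expressed as margins and sorted, are $(20,20,18,16,-2)$. For the Borda ranking $(a,b,c,d,f,e)$ they are $(24,24,20,18,18)$, which is larger in every coordinate.
\end{example}

\subsection{Equivalence with successive dicuts}

\begin{theorem}\label{thm:opt}
For every profile and every ranking $P$, the following are equivalent.
\begin{enumerate}
\item[(i)] $P$ solves \eqref{eq:problem}.
\item[(ii)] $P$ is uniformly optimal for $\beta$.
\item[(iii)] $P$ is an output of DicutRanking.
\end{enumerate}
The minimum in \eqref{eq:problem} is $\sum_{t=1}^{n}(m-c_t)$.
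\end{theorem}

Call $P$ \emph{$t$-aligned} if every component of $G_t$ occupies consecutive positions in $P$ and no arc of $G_t$ goes from a later component to an earlier one. Let $D_t(P)$ be the number of prefixes of $P$ with $\beta(S_k)\ge t$.

\begin{lemma}\label{lem:count}
For $1\le t\le n$ we have $D_t(P)\ge m-c_t$, with equality if and only if $P$ is $t$-aligned.
\end{lemma}

\begin{proof}
We have $\beta(S)<t$ exactly when no arc of $G_t$ enters $S$. Such a set is a union of components of $G_t$. The prefixes with $\beta(S_k)<t$ therefore form a chain of nonempty proper unions of components. This chain has at most $c_t-1$ members, so $D_t(P)\ge(m-1)-(c_t-1)$.

If it has $c_t-1$ members, they cut $P$ into $c_t$ intervals, each of which must be a single component. No arc enters a member of the chain, so $P$ is $t$-aligned. Conversely, a $t$-aligned ranking has $c_t-1$ prefixes that no arc enters.
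\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We claim that after round $t$ the blocks are the components of $G_t$, and no arc of $G_t$ goes from a later block to an earlier one. This holds for $t=0$. Since $G_t$ is a subgraph of $G_{t-1}$, each component of $G_t$ lies within one block of round $t-1$, and Step 2a finds it. Arcs of $G_t$ between different old blocks point forward by induction. Arcs between new blocks of the same old block point forward by Step 2b. This proves the claim.

Later rounds only refine the list, so every output is $t$-aligned for all $t$. Conversely, a ranking that is $t$-aligned for all $t$ is an output, since Step 2b may always follow its order.

Because $\beta$ takes values in $\{0,\dots,n\}$,
\[
\sum_{k=1}^{m-1}\beta(S_k)=\sum_{t=1}^{n}D_t(P)\ \ge\ \sum_{t=1}^{n}(m-c_t).
\]
By Lemma~\ref{lem:count}, equality holds exactly for the outputs. These are also exactly the rankings that minimize every $D_t$. Since an output exists, the theorem follows.
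\end{proof}

\subsection{Equivalence with the Schulze rule}

\begin{theorem}\label{thm:schulze}
For every profile:
\begin{enumerate}
\item[(i)] $x$ beats $y$ if and only if $x$ precedes $y$ in every solution of \eqref{eq:problem};
\item[(ii)] $x$ is a Schulze winner if and only if $x$ is first in some solution of \eqref{eq:problem}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $x$ beats $y$, and put $t=\tau(x,y)$. By \eqref{eq:reach}, $x$ reaches $y$ in $G_t$, but $y$ does not reach $x$. Hence $x$ precedes $y$ in every $t$-aligned ranking, and so in every solution.

Suppose instead that $x\ne y$ and $\tau(x,y)\le\tau(y,x)$. Let $t$ be the round in which $x$ and $y$ are first placed in different blocks. One of them fails to reach the other in $G_t$, so $\tau(x,y)<t$ and $x$ does not reach $y$. Step 2b may therefore put the component of $y$ before that of $x$.

(ii) By (i), the first element of a solution is unbeaten. Conversely, let $x$ be unbeaten. No arc of any $G_t$ enters the component of $x$, because the tail of such an arc would beat $x$ by \eqref{eq:reach}. Step 2b may therefore put this component first in every round.
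\end{proof}

In particular, when the Schulze relation is a linear order, it is the unique solution of \eqref{eq:problem}. In general, not every linear extension of the relation is a solution. For example, take a cycle of three equal positive margins and a fourth alternative tied with the other three. The Schulze relation is empty, but every solution ranks the fourth alternative first or last.

\section{Objection indices, Borda, and Schulze}\label{sec:indices}

For a nonempty proper subset $S$ of $X$, let
\[
Z(S)=\bigl(\mu(y,x)\mid x\in S,\ y\notin S\bigr)
\]
be the list of all its objections. If $|S|=k$, this list has $\nu_k=k(m-k)$ entries. An \emph{objection index} is a real function $\rho$ on nonempty finite lists of rational numbers that satisfies the following axioms.
\begin{enumerate}
\item[(A1)] \textbf{Distribution}: $\rho(Z)$ depends only on the proportion in which each value occurs in $Z$.
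\item[(A2)] \textbf{Monotonicity}: Raising an entry does not decrease $\rho$.
\item[(A3)] \textbf{Origin and unit}: $\rho(aZ+b)=a\rho(Z)+b$ for all rationals $a\ge0$ and $b$.
\item[(A4)] \textbf{Averaging}: Replacing some of the entries by their mean does not increase $\rho$.
\end{enumerate}
Axiom (A1) makes shortlists of different sizes comparable. By (A3), it makes no difference whether objections are measured by $\gamma$ or by $\mu$. Axiom (A4) says that uneven objections are at least as serious as even ones with the same total. It holds whenever $\rho$ is symmetric and convex. Examples of indices are the mean, the maximum, the mean of any fixed top fraction of the distribution, and all convex combinations of these.

A ranking is \emph{optimal for $\rho$} if it minimizes
\[
C_\rho(P)=\sum_{k=1}^{m-1}\rho(Z(S_k)).
\]
Uniform optimality for $\rho$ refers to the function $S\mapsto\rho(Z(S))$. For $\rho=\max$ we recover \eqref{eq:problem}. For the mean we recover the Borda rule, by the argument of Barbero, Paul and Pilipczuk (2017).

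\begin{proposition}\label{prop:borda}
The optimal rankings for $\rho=\mean$ are exactly those that list the alternatives by nonincreasing Borda score $s(x)=\sum_{y\ne x}\mu(x,y)$. They are uniformly optimal.
\end{proposition}

\begin{proof}
The margins within $S$ cancel, so $\mean Z(S)=-\nu_k^{-1}\sum_{x\in S}s(x)$ when $|S|=k$. The stated rankings, and only they, minimize this for every $k$.
\end{proof}

\subsection{A dichotomy}

We now state the main result.

\begin{theorem}\label{thm:dichotomy}
Let $\rho$ be a fixed objection index.
\begin{enumerate}
\item[(i)] If $\rho$ is the mean or the maximum, then every profile has a uniformly optimal ranking, and one can be found in polynomial time.
\item[(ii)] Otherwise, some profile has no uniformly optimal ranking, and it is NP-hard to find an optimal ranking for a given profile.
\end{enumerate}
\end{theorem}

In (ii), the numbers of voters and alternatives are both part of the input. The reductions never evaluate $\rho$, so no computability assumption on $\rho$ is needed.

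The proof classifies an index by its response to sparse objections. For rational $\theta\in[0,1]$, let $e(\theta)$ be the value of $\rho$ on a list in which $1$, $-1$ and $0$ occur in proportions $\theta/2$, $\theta/2$ and $1-\theta$. Put
\[
\alpha=\inf_{\theta>0}e(\theta).
\]
Appendix~\ref{app:tools} shows that $e$ is nondecreasing. An index other than the mean and the maximum is of \emph{type I} if $e(1/2)>\alpha$, and of \emph{type II} if $e(1/2)=\alpha$. For example, the mean of the top tenth is of type I, and $\frac12(\mean+\max)$ is of type II.

\begin{lemma}\label{lem:nonuniform}
For an index of either type, some profile has no uniformly optimal ranking.
\end{lemma}

\begin{lemma}\label{lem:typeI}
For an index of type I, finding an optimal ranking is NP-hard.
\end{lemma}

\begin{lemma}\label{lem:typeII}
For an index of type II, finding an optimal ranking is NP-hard.
\end{lemma}

These lemmas are proved in Appendix~\ref{app:proofs}. An index of type I responds to the number of non-tied pairs across a cut, which lets us encode a maximum cut problem. On suitable sparse lists, an index of type II equals $\alpha\max+(1-\alpha)\mean$. The maximum then enforces precedence constraints, and the mean encodes the cost of a schedule.

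\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Part (i) follows from Theorem~\ref{thm:opt} and Proposition~\ref{prop:borda}. Every other index is of type I or II, so part (ii) follows from Lemmas~\ref{lem:nonuniform}--\ref{lem:typeII}.
\end{proof}

\subsection{Condorcet consistency}

\begin{corollary}\label{cor:char}
The maximum and the mean are the only objection indices that admit a uniformly optimal ranking at every profile. Their optimal rankings give the Schulze and Borda rules, respectively.
\end{corollary}

The Condorcet principle separates the two. In fact it excludes every index except the maximum.

\begin{proposition}\label{prop:condorcet}
For $\rho=\max$, a Condorcet winner is first in every optimal ranking. For every other objection index, some profile has a Condorcet winner that is first in no optimal ranking.
\end{proposition}

\section{Discussion}\label{sec:discussion}

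\subsection{One shortlist and all shortlists}

Aziz et al.\ (2017) show that it is NP-hard to decide whether some set $S$ of a given size $k$ has $\beta(S)\le n/2$. So minimizing the $k$th term of \eqref{eq:problem} is NP-hard when $k$ is part of the input, while minimizing the sum is easy. The reason is visible in Lemma~\ref{lem:count}. The sum depends only on how many prefixes lie below each threshold, and not on their sizes. Accordingly, a solution of \eqref{eq:problem} need not contain a best shortlist of every size. For the mean it does, by Proposition~\ref{prop:borda}.

\subsection{The scope of the axioms}

Axiom (A4) cannot be dropped from Theorem~\ref{thm:dichotomy}. The minimum satisfies (A1)--(A3). If $\mu(x,y)$ is a largest margin, then every ranking with $x$ first and $y$ last is uniformly optimal for the minimum. The theorem says nothing about measures outside the class, such as the median, which violates (A4), or the quadratic mean of the values $\gamma(y,x)$, which violates (A3). Our reductions use a growing number of voters, and we leave open the complexity for a fixed number.

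\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Toolkit for objection indices}\label{app:tools}

We specify instances by rational antisymmetric margins $\mu$. This is justified by the construction of McGarvey (1953). The two ballots $(x,y,z_1,\dots,z_{m-2})$ and $(z_{m-2},\dots,z_1,x,y)$ add $2$ to $\mu(x,y)$ and leave all other pairs unchanged. Hence a positive multiple of $\mu$ is the margin function of a profile, and by (A3) the multiple is irrelevant. The profile has polynomial size if the margins and their common denominator are polynomially bounded.

By (A1), we may replicate a list whenever we need to select a rational proportion of its entries.

\begin{lemma}\label{lem:tools}
Every objection index has the following properties.
\begin{enumerate}
\item[(i)] $\mean Z\le\rho(Z)\le\max Z$. Changing each entry by at most a rational $\varepsilon$ changes $\rho$ by at most $\varepsilon$.
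\item[(ii)] If $\mean Y=0$ and the entries of $Y$ lie in $[-c,c]$ for a rational $c>0$, then $\rho(Y)\le c\,e(\mean|Y|/c)$.
\item[(iii)] $e$ is nondecreasing. For $0<\theta\le\theta'\le1$ we have $e(\theta')\le(\theta'/\theta)e(\theta)$, and hence $e(\theta')-e(\theta)\le(\theta'-\theta)/\theta$.
\item[(iv)] $\rho(Z)\ge\alpha\max Z+(1-\alpha)\mean Z$.
\item[(v)] If $\rho\ne\mean$, then $e(\theta)>0$ for all $\theta>0$. If $\rho\neq\max$, then $\alpha<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (A3), a constant list has its constant as its value. The claims now follow from (A2)--(A4). In particular, $0\le e\le1$.

(ii) Replicate $Y$. Replace the copies of each entry $y$ by a group in which a proportion $|y|/c$ equals $c\operatorname{sign}(y)$ and the rest are $0$. Averaging each group recovers $Y$. In the new list, $c$ and $-c$ are equally frequent, and their total proportion is $\mean|Y|/c$. Apply (A4) and (A3).

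(iii) Averaging some pairs $(1,-1)$ turns the list defining $e(\theta')$ into the list defining $e(\theta)$, so $e$ is nondecreasing. Applying (ii) with $c=1$ to $\theta/\theta'$ times the former list gives $(\theta/\theta')e(\theta')\le e(\theta)$. The last inequality follows from $e(\theta)\le1$.

(iv) We may assume that $Z$ is not constant and, by (A3), that $\mean Z=0$ and $\max Z=1$. Take a small rational $\theta>0$. Keep a proportion $\theta$ of the list equal to $1$ and average all other entries, which become $-\eta$ with $\eta=\theta/(1-\theta)$. The result is entrywise at least the list defining $e(2\theta)$, lowered by $\eta$. Hence $\rho(Z)\ge\alpha-\eta$. Let $\theta\to0$.

(v) If $e(\theta)=0$ for some $\theta>0$, then $e\equiv0$ by (iii). By (i) and (ii), $\rho$ then vanishes on every list of mean zero, so $\rho=\mean$ by (A3). If $\alpha=1$, then $\rho=\max$ by (i) and (iv).
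\end{proof}

The first part of (v) is an instance of the ``collapse to the mean'' known for risk measures; see Bellini et al.\ (2021).

\begin{lemma}\label{lem:sparse}
Let $\rho$ be of type II. Then $0<\alpha<1$, and the following hold.
\begin{enumerate}
\item[(i)] If $\mean Y=0$, the entries of $Y$ lie in $[-c,c]$ for a rational $c>0$, and $\mean|Y|\le c/2$, then $\rho(Y)\le\alpha c$.
\item[(ii)] If the entries of $Z$ lie in $[-1/2,1]$ and at most one eighth of them are nonzero, then $\rho(Z)\le\alpha+(1-\alpha)\mean Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\alpha=e(1/2)$, the bounds on $\alpha$ and part (i) follow from Lemma~\ref{lem:tools}. For (ii), put $u=\mean Z$, $Y=Z-u$ and $c=1-u$. Then $|u|\le1/8$ and $c\ge7/8$. The entries of $Y$ lie in $[-5/8,c]$, and $\mean|Y|\le1/4\le c/2$. By (i), $\rho(Z)\le u+\alpha(1-u)$.
\end{proof}

We say that a set \emph{splits} $B$ if it contains some but not all of $B$. The \emph{value} of a set $S$ is $\rho(Z(S))$. Margins that are not specified in a construction, directly or by antisymmetry, are zero.

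\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:nonuniform}]
We use alternatives that are tied with all others, so that they fit equally well at the top and at the bottom. A similar obstruction appears in Barbero, Paul and Pilipczuk (2017, Figure~1).

It suffices to find margins on a disjoint union $X=B\cup R$, with $R=\{z_1,\dots,z_r\}$ nonempty and $\mu(z,\cdot)=0$ for all $z\in R$, such that
\begin{enumerate}
\item[(a)] every set that splits $B$ has positive value, and
\item[(b)] no optimal ranking places all of $R$ before all of $B$.
\end{enumerate}
To see this, give $z_i$ a small rational margin $\varepsilon>0$ over every element of $B$ and over every $z_j$ with $j>i$. By Lemma~\ref{lem:tools}(i), conditions (a) and (b) persist. Each set $T_i=\{z_1,\dots,z_i\}$ now has value $-\varepsilon$. Any other set that does not split $B$ has all its objections equal to $\pm\varepsilon$, and at least one equal to $+\varepsilon$. Its value therefore exceeds $-\varepsilon$. Since $T_1,\dots,T_r$ can all be prefixes of one ranking, a uniformly optimal ranking must have them all as prefixes. It is also optimal, which contradicts (b).

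In both constructions below, the sets that do not split $B$ have value $0$.

\medskip\noindent\underline{Case 1: $\rho$ is of type I.}
There is an $m\ge5$ with
\begin{equation}\label{eq:drop}
e\bigl(2/(m-1)\bigr)>e\bigl(2/(3m-9)\bigr).
\end{equation}
Otherwise, as $3m-9\ge m$, we would have $e(2/(m-1))=e(2/m)$ for all $m\ge5$, and hence $e(1/2)=\alpha$.

Take this $m$, and let $B$ be a cycle of three alternatives with margins $1$. A set of size $k$ that splits $B$ has value $e(2/\nu_k)>0$, so (a) holds. A ranking that ends with $B$ costs $e(2/\nu_{m-2})+e(2/\nu_{m-1})$. Moving one element of $R$ to the end changes the cost to $e(2/\nu_{m-3})+e(2/\nu_{m-2})$, which is smaller by \eqref{eq:drop}. So (b) holds.

\medskip\noindent\underline{Case 2: $\rho$ is of type II.}
Let $m$ be large, let $B=\{1,2,3,4\}$, and put
\[
\mu(1,2)=\mu(2,3)=\mu(3,4)=\tfrac32,\qquad \mu(3,1)=\mu(4,1)=\mu(4,2)=1.
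\]
A set $S$ that splits $B$ has an objection of at least $1$, and it has at most four nonzero objections. By Lemma~\ref{lem:tools}(iv), its value is at least $\alpha\max Z(S)-6/(m-1)$. This gives (a).

Place $1,2,3,4$ consecutively in the middle of a ranking. The three prefixes that split $B$ have $\Omega(m^2)$ objections, none exceeding $1$. Raise their negative objections to $0$ and apply Lemma~\ref{lem:sparse}(ii). The cost is at most $3\alpha+O(m^{-2})$.

Now consider a ranking that ends with $B$. If $B$ is in the order $1,2,3,4$, the objections to the last three prefixes have sums $\frac12,\frac32,\frac12$. By Lemma~\ref{lem:tools}(iv), the cost is at least $3\alpha+(1-\alpha)/(2(m-1))$. In any other order, one of these prefixes has an objection $\frac32$, and the cost is at least $\frac72\alpha-18/(m-1)$. Since $0<\alpha<1$, (b) holds for large $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typeI}]
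We reduce from finding a maximum cut in a simple graph, which is NP-hard (Garey, Johnson and Stockmeyer, 1976). As in their reduction to linear arrangement, we pad the graph and take its complement. The additional difficulty is that $e$ may be constant on long intervals. We therefore make the density of the cuts sweep through an interval on which $e$ is not constant.

\medskip\noindent\underline{Step 1: Choice of the interval.}
For $0<\lambda<1/2$, put
\[
I_\lambda=\Bigl(1-\frac{\lambda}{1-\lambda},\ 1-4\lambda^2\Bigr).
\]
For $0<y<1$, we have $1-y\in I_\lambda$ exactly when $y/(1+y)<\lambda<\sqrt y/2$. This is a nonempty open range of $\lambda$. Fractions with even numerator and odd denominator are dense, so the intervals $I_\lambda$ for such fractions cover $(0,1)$.

If $e$ were constant on each of these intervals, it would be constant on $(0,1)$ by connectedness. This contradicts $e(1/2)>\alpha$. We can therefore fix such a fraction $\lambda$ and rationals $\theta'<\theta''$ in $I_\lambda$ with
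\[
\Delta=e(\theta'')-e(\theta')>0.
\]
The constants in the estimates below depend only on $\rho$ and these choices.

\medskip\noindent\underline{Step 2: The instance.}
Let $H$ have $h$ vertices and maximum cut size $c^*$, where $1\le c^*\le h^2$. By adding isolated vertices, we may assume that $h$ exceeds any given constant. Put $b=2h^5$. Let $m$ be the least odd multiple of the denominator of $\lambda$ with $m\ge h^9$. Put $a=\lambda m$, which is an even integer.

Form $H'$ from $H$ by replacing each vertex by $b$ copies and each edge by a complete bipartite graph between the copies. Let $F$ be the graph on $m$ vertices that is the disjoint union of $H'$, a complete bipartite graph with sides $A,A'$ of size $a$, and isolated vertices. For large $h$ this is possible, and the maximum degree of $F$ is $a$.

All degrees of $F$ are even and $m$ is odd. Hence the complement of $F$ has even degrees, and we can orient it so that every in-degree equals the corresponding out-degree. Give each of its arcs margin $1$.

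Write $\delta_F(S)$ for the number of edges of $F$ with exactly one end in $S$, and define $\delta_{H'}(S)$ in the same way. Equally many arcs enter and leave every set. So a set $S$ of size $k$ has value
\[
e\bigl(1-\delta_F(S)/\nu_k\bigr).
\]
Moreover,
\begin{equation}\label{eq:cuts}
\delta_F(S)\le a\min\{k,m-k\},\qquad \delta_F(S)\le a^2+\delta_{H'}(S).
\end{equation}

\medskip\noindent\underline{Step 3: A comparison ranking.}
For $a\le k\le m-a$ and $0\le c\le c^*$, put
\[
\psi_k(c)=e\bigl(1-(a^2+b^2c)/\nu_k\bigr).
\]
Here $\nu_k\ge\lambda(1-\lambda)m^2$ and $b^2c^*/m^2=O(h^{-6})$. The argument of $e$ is thus at least $1-\lambda/(1-\lambda)-o(1)$, which is bounded away from $0$. Lemma~\ref{lem:tools}(iii) gives
\begin{equation}\label{eq:small}
0\le\psi_k(0)-\psi_k(c^*)=O(h^{-6}).
\end{equation}

Let $Q$ list, in this order, the set $A$, the copies of one side of a maximum cut of $H$, the added isolated vertices of $F$, the copies of the other side, and $A'$. For $k<a$ and $k>m-a$, its prefixes attain the first bound in \eqref{eq:cuts}, so they have the least possible value for their size. For $a\le k\le m-a$, they have value $\psi_k(c^*)$, apart from at most $hb=2h^6$ prefixes, which have value at most $\psi_k(0)$.

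Let $P$ be optimal, and suppose that all its prefixes satisfy $\delta_{H'}(S)\le b^2(c^*-1)$. By the second bound in \eqref{eq:cuts}, its $k$th prefix has value at least $\psi_k(c^*-1)$ for $a\le k\le m-a$. From $C_\rho(P)\le C_\rho(Q)$ and \eqref{eq:small} we obtain
\begin{equation}\label{eq:bounded}
\sum_{k=a}^{m-a}\bigl[\psi_k(c^*-1)-\psi_k(c^*)\bigr]=O(1).
\end{equation}
Every term of this sum is nonnegative.

\medskip\noindent\underline{Step 4: The sum in \eqref{eq:bounded} is large.}
Put $k_1=(m-1)/2$ and $\theta_k=1-(a^2+b^2c^*)/\nu_k$, so that $\psi_k(c^*)=e(\theta_k)$. For $a\le k<k_1$,
\[
0\le\theta_{k+1}-\theta_k=\frac{a^2+b^2c^*}{\nu_k}\cdot\frac{m-2k-1}{\nu_{k+1}}\le\frac{m}{\nu_{k+1}}\le\frac2a .
\]
Let $\ell=\lfloor 2ab^2/m^2\rfloor$, so that $\ell=\Theta(h)$. For $a\le k\le k_1-\ell$ we get
\[
\theta_{k+\ell}\le\theta_k+4b^2/m^2\le\theta_k+b^2/\nu_k,
\]
and hence $\psi_k(c^*-1)\ge e(\theta_{k+\ell})$. By telescoping, the sum in \eqref{eq:bounded} is at least
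\[
\sum_{k=a}^{k_1-\ell}\bigl[e(\theta_{k+\ell})-e(\theta_k)\bigr]\ \ge\ \ell\,\bigl[e(\theta_{k_1-\ell})-e(\theta_{a+\ell})\bigr].
\]
As $h\to\infty$, the numbers $\theta_{a+\ell}$ and $\theta_{k_1-\ell}$ tend to the left and right endpoints of $I_\lambda$, uniformly in $H$. For large $h$, the right-hand side is therefore at least $\ell\Delta=\Omega(h)$. This contradicts \eqref{eq:bounded}.

\medskip\noindent\underline{Step 5: Recovering a maximum cut.}
It follows that some prefix $S$ of $P$ has $\delta_{H'}(S)>b^2(c^*-1)$. Let $p_v$ be the proportion of the copies of $v$ that lie in $S$. Then
\[
\delta_{H'}(S)/b^2=\sum_{uv\in E(H)}\bigl[p_u(1-p_v)+p_v(1-p_u)\bigr].
\]
The right-hand side is affine in each $p_v$. We can thus round the $p_v$ to $0$ or $1$, one at a time, without decreasing it. This gives a cut of $H$ with more than $c^*-1$ edges, that is, a maximum cut. Rounding every prefix of $P$ and keeping the best cut takes polynomial time.
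\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typeII}]
We reduce from the following scheduling problem. Given a partially ordered set $(J,\prec)$ of $q\ge1$ jobs and integer weights $w_j$ written in unary, find a linear extension $\pi$ that minimizes $\sum_jw_j\pi(j)$, where $\pi(j)$ is the position of $j$. This problem is NP-hard (Lawler, 1978; Lenstra and Rinnooy Kan, 1978). Replacing $w_j$ by $qw_j-\sum_iw_i$ does not change its solutions, so we assume that $\sum_jw_j=0$.

\medskip\noindent\underline{Step 1: The instance.}
Fix an even integer $\kappa\ge20/\alpha$, and put
\[
L=1+\sum_{j\in J}|w_j|,\quad E=(q+2)^2,\quad K=4(q+1)E,\quad r=\kappa EKL.
\]
Let $B=J\cup\{u,v\}$, with $w_u=-L$ and $w_v=L$. Let $X=B\cup R$ with $|R|=r$, so that $m=r+q+2$. Define
\begin{align*}
&\mu(i,j)=2\quad(i\prec j),\qquad \mu(u,j)=\mu(j,v)=2\quad(j\in J),\qquad \mu(v,u)=1,\\
&\mu(x,z)=Kw_x/r\quad(x\in B,\ z\in R).
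\end{align*}
The margins between $B$ and $R$ have absolute value at most $KL/r\le1/2$. The instance has polynomial size.

Write $w(T)=\sum_{x\in T}w_x$. Since $w(B)=0$, the objections to a set $S$ that involve an element of $R$ sum to
\begin{equation}\label{eq:sum}
\frac Kr\bigl[w(B\setminus S)\,|R\cap S|-w(B\cap S)\,|R\setminus S|\bigr]=K\,w(B\setminus S).
\end{equation}
The objections within $B$ have a sum of absolute value at most $E$.

Call an order of $B$ \emph{feasible} if it is $(u,\pi,v)$ for a linear extension $\pi$. For such an order and $1\le i\le q+1$, let $g_i(\pi)$ be the total weight of the elements after the first $i$. Then $1\le g_i(\pi)\le2L$, and
\[
g(\pi):=\sum_{i=1}^{q+1}g_i(\pi)=(q+1)L+\sum_{j\in J}w_j\pi(j).
\]
Let $\pi^*$ minimize $g$. It suffices to show that every optimal ranking orders $B$ as $(u,\pi,v)$ with $g(\pi)=g(\pi^*)$.

\medskip\noindent\underline{Step 2: Lower bounds for single sets.}
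Put $v_0=\alpha KL/r$. If $S$ does not split $B$, its objections have mean zero by \eqref{eq:sum}. One of them equals $KL/r$: it is $\mu(z,u)$ for $z\notin S$ if $B\subseteq S$, and $\mu(v,z)$ for $z\in S$ if $S\subseteq R$. By Lemma~\ref{lem:tools}(iv), the value of $S$ is at least $v_0$.

If $S$ splits $B$, it has an objection of at least $1$, because the positive margins make $B$ strongly connected. The sum of its objections has absolute value at most $2KL+E\le3KL$, and there are at least $r$ of them. Hence
\begin{equation}\label{eq:split}
\rho(Z(S))\ge\alpha\max Z(S)-3KL/r\ \ge\ v_0 .
\end{equation}

\medskip\noindent\underline{Step 3: A comparison ranking.}
Let $Q$ list half of $R$, then $(u,\pi^*,v)$, then the other half of $R$. Exactly $r$ of its prefixes do not split $B$. For each of these, the proportion of nonzero objections is at most $2(q+2)/r\le1/2$. By Lemma~\ref{lem:sparse}(i) with $c=KL/r$, its value is at most $v_0$.

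Each of the other $q+1$ prefixes has at least $r^2/4$ objections. At most $(q+2)m\le2(q+2)r$ of them are nonzero, a proportion of at most $8(q+2)/r\le1/8$. Raise the objections equal to $-2$ to $0$. For the $i$th such prefix, the entries then lie in $[-1/2,1]$ and sum to $Kg_i(\pi^*)+1$. Lemma~\ref{lem:sparse}(ii) gives
\begin{equation}\label{eq:upper}
C_\rho(Q)\le rv_0+(q+1)\alpha+\frac{4(1-\alpha)}{r^2}\bigl(Kg(\pi^*)+q+1\bigr).
\end{equation}
Note that $Kg(\pi^*)+q+1\le3(q+1)KL$.

\medskip\noindent\underline{Step 4: Optimal rankings.}
Let $P$ be optimal. For each $i=1,\dots,q+1$, select one prefix of $P$ that contains exactly $i$ elements of $B$. Each of the remaining $r$ prefixes has value at least $v_0$.

If $P$ does not order $B$ feasibly, a selected prefix has an objection equal to $2$. By \eqref{eq:split},
\[
C_\rho(P)\ge rv_0+(q+2)\alpha-3(q+1)KL/r .
\]
This exceeds the bound \eqref{eq:upper}, since $15(q+1)KL/r<\alpha$. Hence $P$ orders $B$ as $(u,\pi,v)$ for a linear extension $\pi$.

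The $i$th selected prefix has at most $m^2/4$ objections, and their sum is at least $Kg_i(\pi)-E\ge0$. Lemma~\ref{lem:tools}(iv) gives
\[
C_\rho(P)\ge rv_0+(q+1)\alpha+\frac{4(1-\alpha)}{m^2}\bigl(Kg(\pi)-(q+1)E\bigr).
\]
Compare this with \eqref{eq:upper}, using $\alpha<1$ and $(m/r)^2\le1+3(q+2)/r$. We obtain
\[
K\bigl(g(\pi)-g(\pi^*)\bigr)\le(q+1)E+(q+1)+\frac{9EKL}{r}\le\frac K2+\frac9\kappa<K .
\]
Since $g$ takes integer values, $g(\pi)=g(\pi^*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:condorcet}]
A Condorcet winner $x$ satisfies $\tau(x,y)>n/2>\tau(y,x)$ for all $y\ne x$. The first claim thus follows from Theorem~\ref{thm:schulze}.

Suppose that $\rho(1,0,\dots,0)=1$ for lists of every length. Up to the order of its entries, any list $Z$ is entrywise at least $\min Z+(\max Z-\min Z)(1,0,\dots,0)$. Hence $\rho=\max$. So if $\rho\neq\max$, there is an $m\ge3$ with $\rho(1,0,\dots,0)<1$ for length $m-1$.

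Take $m$ alternatives, including $x$ and $y$, and put $\mu(y,z)=1$ for every $z\notin\{x,y\}$. In a ranking that begins with $x$, exchange $x$ and $y$. Match the old and new objections of each prefix by the same exchange. An objection that changes goes from $\mu(y,z)=1$ to $\mu(x,z)=0$, or from $\mu(z,x)=0$ to $\mu(z,y)=-1$. So no prefix increases in value. The value of the first prefix falls from $0$ to $\rho(0,-1,\dots,-1)<0$.

Thus $x$ is first in no optimal ranking. By Lemma~\ref{lem:tools}(i), this remains true when all margins $\mu(x,\cdot)$ are raised to a small rational $\varepsilon>0$. Then $x$ is a Condorcet winner.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ando, K., T. Sugimoto and N. Sukegawa (2026): ``Decomposition-based constructive heuristics for the linear ordering problem,'' arXiv:2606.24558.

Arora, A., D. Eppstein and R. L. Huynh (2024): ``Fast Schulze voting using quickselect,'' arXiv:2411.18790. Published in \emph{Journal of Graph Algorithms and Applications}, 30 (2026), 237--252.

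Arrow, K. J. and H. Raynaud (1986): \emph{Social Choice and Multicriterion Decision-Making}, MIT Press.

Artzner, P., F. Delbaen, J.-M. Eber and D. Heath (1999): ``Coherent measures of risk,'' \emph{Mathematical Finance}, 9, 203--228.

Aziz, H., E. Elkind, P. Faliszewski, M. Lackner and P. Skowron (2017): ``The Condorcet principle for multiwinner elections: From shortlisting to proportionality,'' arXiv:1701.08023.

Barbero, F., C. Paul and M. Pilipczuk (2017): ``Exploring the complexity of layout parameters in tournaments and semi-complete digraphs,'' arXiv:1706.00617.

Bellini, F., P. Koch-Medina, C. Munari and G. Svindland (2021): ``Law-invariant functionals that collapse to the mean,'' \emph{Insurance: Mathematics and Economics}, 98, 83--91.

Coelho, D. (2004): \emph{Understanding, Evaluating and Selecting Voting Rules through Games and Axioms}, Ph.D. thesis, Universitat Aut\`onoma de Barcelona.

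Deschamps, R. and L. Gevers (1978): ``Leximin and utilitarian rules: A joint characterization,'' \emph{Journal of Economic Theory}, 17, 143--163.

Fujishige, S., L. Goto and S. Nakada (2026): ``A new method for finding the Schulze winner set,'' arXiv:2606.02213.

Garey, M. R., D. S. Johnson and L. Stockmeyer (1976): ``Some simplified NP-complete graph problems,'' \emph{Theoretical Computer Science}, 1, 237--267.

Kemeny, J. G. (1959): ``Mathematics without numbers,'' \emph{Daedalus}, 88, 577--591.

Lawler, E. L. (1978): ``Sequencing jobs to minimize total weighted completion time subject to precedence constraints,'' \emph{Annals of Discrete Mathematics}, 2, 75--90.

Lenstra, J. K. and A. H. G. Rinnooy Kan (1978): ``Complexity of scheduling under precedence constraints,'' \emph{Operations Research}, 26, 22--35.

McGarvey, D. C. (1953): ``A theorem on the construction of voting paradoxes,'' \emph{Econometrica}, 21, 608--610.

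Schulze, M. (2011): ``A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method,'' \emph{Social Choice and Welfare}, 36, 267--303.

Schulze, M. (2018): ``The Schulze method of voting,'' arXiv:1804.02973.

Tarjan, R. E. (1983): ``An improved algorithm for hierarchical clustering using strong components,'' \emph{Information Processing Letters}, 17, 37--41.

Young, H. P. (1988): ``Condorcet's theory of voting,'' \emph{American Political Science Review}, 82, 1231--1244.

Zwicker, W. S. (2018): ``Cycles and intractability in a large class of aggregation rules,'' \emph{Journal of Artificial Intelligence Research}, 61, 407--431.

\endgroup
\end{document}
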